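# Long-Time Initialization Bias of EM for von Mises–Fisher Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fit a $K$-component von Mises–Fisher mixture with concentration $\kappa$ to uniform data on $\mathbb S^{d-1}$, using population expectation-maximization (EM) from random templates. Let $\Gamma=K\kappa^{-(d-1)/2}$ measure the overlap of the fitted components. For fixed $d\ge3$ and $\Gamma$ at least polylogarithmic in $K$, we determine the displacement of every template to leading order for $\exp(\Gamma^{c})$ iterations. The same holds on the circle for fixed $\kappa$. During this time the log-likelihood comes within $\exp(-\Gamma^c)$ of its maximum, while the templates stay aligned with their initial values. For $d\geq4$, the entire run moves them less than a single step of spherical $K$-means does. For fixed $\kappa$ and $d=3$, the mean squared displacement after $T$ iterations is asymptotic to $2\log\log T/K$. We also prove long-time persistence for weak signals and finite samples.

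## 1. Introduction

An iterative estimator applied to noise can return the hypotheses it was started from. In cryogenic electron microscopy this is called model bias, and likelihood-based soft assignments have long been proposed as a way to reduce it [1]. Two questions matter in practice. Does the bias disappear if the algorithm is run for long enough? Do soft assignments make it smaller?

Balanov, Bendory and Huleihel [2] proved that one step of $K$-means or EM on Gaussian noise is correlated with its initialization. Balanov and Bendory [3] studied spherical $K$-means with $K$ random templates in fixed dimension $d$. They showed that one population step has mean squared displacement $O(K^{-2/(d-1)})$. Their extension to $T$ steps loses a factor $T^2$ and assumes that the later steps remain small. They leave open whether EM weakens or amplifies the bias [3, Section 5.4].

**The experiment.** We keep the experiment of [3] and replace hard assignments by EM. The observations are uniform on the sphere, the initial templates are independent and uniform, and the fitted components have equal weights and concentration $\kappa$. A component has angular width about $\kappa^{-1/2}$, so roughly
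$$\Gamma=K\kappa^{-(d-1)/2}$$
templates compete for each observation. We allow $\Gamma$ to be as small as a power of $\log K$. Thus $\kappa$ ranges from a constant to within logarithmic factors of $K^{2/(d-1)}$, where the components stop overlapping.

**Main results and organization.** Sections 2 and 3 describe the algorithm and its linearization. The main result, Theorem 4.1, shows that the linearization describes every template for a stretched-exponential number of iterations. It gives the mean squared displacement with its exact constant. For fixed $\kappa$, and $T\to\infty$ with $\log T\le K^c$, the outcome is as follows.

| Dimension | One $K$-means step (order) | $T$ EM steps (asymptotic value) |
|---|---|---|
| $d=2$ | $K^{-2}$ | $\pi^2/(3K)$ |
| $d=3$ | $K^{-1}$ | $2\log\log T/K$ |
| $d\ge4$ | $K^{-2/(d-1)}$ | $\dfrac{2}{(d-3)(d-2)!\,K}\Big(\dfrac{\log T}{2\log\log T}\Big)^{d-3}$ |

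A smaller displacement means a stronger bias. Soft assignments therefore weaken the bias on the circle and amplify it in every dimension $d\ge4$. The amplification survives the convergence of the likelihood to stretched-exponential accuracy. Section 5 derives these comparisons and treats weak signals and finite samples. The appendix proves two harmonic-analysis estimates.

**Relation to earlier work.** That an over-parameterized model can fit while its parameters barely move is known as lazy training [4]. The usual all-time argument needs a spectral gap, whereas the relaxation rates here decay faster than exponentially with the frequency. For fixed $\kappa$, a Grönwall estimate reaches only $T\asymp\log K$, and monotonicity of the likelihood alone gives at best a squared displacement of order $T/K$.

Glasgow, Wu and Bruna [5] follow particles for polynomial times in certain neural networks. Chizat, Colombo, Colombo and Fernández-Real [6] prove local convergence of kernel gradient flows for Sobolev kernels and regular densities. Section 5.3 follows their general strategy of propagating a Łojasiewicz inequality, here for atomic measures and an analytic kernel. Work on over-parameterized gradient EM, such as [7], concerns recovery of the true mixture. The displacement field that we find is a frequency-filtered version of the linearized optimal matching field of [8, 9].

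## 2. Problem formulation

### 2.1 The fitted mixture and the EM update

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. We identify a function $h$ with the measure $h\,d\sigma$. The von Mises–Fisher (vMF) kernel and its integral operator are
$$k(v,x)=c_d(\kappa)e^{\kappa\langle v,x\rangle},\qquad \mathcal M\xi(x)=\int k(v,x)\,d\xi(v),$$
with $c_d(\kappa)$ chosen so that $\mathcal M1=1$. Templates $\mu_0^{(t)},\dots,\mu_{K-1}^{(t)}$ define the measure $\nu_t=K^{-1}\sum_\ell\delta_{\mu^{(t)}_\ell}$ and the fitted density $p_t=\mathcal M\nu_t$.

Let $P$ be the law of the data, either empirical or population. The EM update of the mean directions [10] is
$$\mu_\ell^{(t+1)}=\frac{W_t(\mu_\ell^{(t)})}{|W_t(\mu_\ell^{(t)})|},\qquad W_t(x)=\int v\,\frac{k(v,x)}{p_t(v)}\,dP(v).\tag{2.1}$$
If the denominator vanishes, the template is left in place. The weights $1/K$ and the concentration $\kappa$ are not updated.

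### 2.2 The uniform experiment

In the *uniform experiment*, $P=\sigma$ and the initial templates are i.i.d. with law $\sigma$. As in [3], we measure alignment by
$$\mathcal E_t=\mathbb E\Big[\frac1K\sum_{\ell}d_S^2(\mu_\ell^{(t)},\mu_\ell^{(0)})\Big],$$
where $d_S$ is the geodesic distance. Until Section 5.3 we work in this experiment and write $\xi_t=\nu_t-\sigma$.

### 2.3 Notation convention

Fix $d\ge2$ and $\kappa_*\ge1$, and put $m=d-1$. We always assume $\kappa\ge1/\kappa_*$. When $d=2$ we also assume $\kappa\le\kappa_*$. Constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$ and $\kappa_*$.

We write $\xi(Y)=\int Y\,d\xi$ and take Lebesgue norms with respect to $\sigma$. The spherical gradient $\nabla Y$ is regarded as $\mathbb R^d$-valued, and $\nabla\nabla Y$ is its componentwise gradient.

Let $\Pi_j$ be the projection onto spherical harmonics of degree $j$. This space has dimension $N_j\sim2j^{d-2}/(d-2)!$, and $-\Delta$ acts on it by $\lambda_j=j(j+d-2)$. Every probability measure $\nu$ satisfies
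$$\|\Pi_j\nu\|_\infty\le N_j,\qquad \|\Pi_j\nu\|_2^2\le N_j.\tag{2.2}$$
Let $\mathcal P_R$ be the space of spherical polynomials of degree at most $R$. For $Y\in\mathcal P_R$, the components of $\nabla Y$ lie in $\mathcal P_{R+1}$. The Bernstein and Nikolskii inequalities [11] give $\|\nabla Y\|_\infty\le CR\|Y\|_\infty$ and $\|Y\|_\infty\le CR^{m/2}\|Y\|_2$.

## 3. Spectral structure and fundamental properties

### 3.1 The spectrum of the vMF kernel

By the Funk–Hecke formula, $\mathcal M$ acts in degree $j$ by
$$a_j=I_{j+\alpha}(\kappa)/I_\alpha(\kappa),\qquad \alpha=(d-2)/2,$$
where $I$ is the modified Bessel function. Set
$$b=\kappa a_1,\qquad A=b^{-1}(-\Delta)\mathcal M^2,\qquad A_j=\lambda_ja_j^2/b.$$

Hartman and Watson [12] proved that the vMF law is a mixture of spherical heat kernels. That is, there is a random variable $\tau\ge0$, with law depending on $d$ and $\kappa$, such that
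$$a_j=\varphi(\lambda_j),\qquad \varphi(\lambda)=\mathbb Ee^{-\lambda\tau}.$$
In particular, $a_j$ is positive and nonincreasing.

**Lemma 3.1 (Kernel estimates).**

(a) For bounded $h$, $|\nabla\mathcal Mh|^2\le b\,\mathcal M(h^2)$. Hence $\nabla\mathcal M$ has norm at most $\sqrt b$ on $L^2$ and on $L^\infty$, and $0<A_j\le1$ for $j\ge1$.

(b) For $j\geq1$, $e^{-C\lambda_j/\kappa}\le a_j\le Ce^{-cj/\sqrt\kappa}$. In particular, $a_1\ge c$ and $b\asymp\kappa$.

(c) For $\lambda>0$ and $i\ge1$, $\lambda^i|\varphi^{(i)}(\lambda)|\le C_i(1+\lambda/\kappa)^i\varphi(\lambda)$.

*Proof.* Differentiate $\int v\,k(v,x)\,d\sigma(v)=a_1x$ along a unit vector $e\perp x$. This gives $\int\langle v,e\rangle^2k(v,x)\,d\sigma(v)=a_1/\kappa$. Applying Cauchy–Schwarz to
$$\langle e,\nabla\mathcal Mh(x)\rangle=\kappa\int\langle v,e\rangle k(v,x)h(v)\,d\sigma(v)$$
proves the pointwise bound in (a). Integrating it for a harmonic $h$ of degree $j$ gives $A_j\le1$.

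As a function of $\kappa$, $a_1$ is positive and continuous, and $a_1=1-O(1/\kappa)$ at infinity. Thus $\log(1/a_1)\le C/\kappa$. Jensen's inequality and monotonicity give
$$\varphi(\lambda)\ge a_1^{\max(1,\lambda/\lambda_1)},$$
which proves the lower bound in (b). The Bessel recurrence gives
$$a_{j-1}-a_{j+1}=\frac{2(j+\alpha)}\kappa a_j\ge\frac{2j}\kappa a_{j+1}.$$
Hence $a_{j+1}\le a_{j-1}/(1+2/\sqrt\kappa)$ for $j\ge\sqrt\kappa$, which proves the upper bound.

For (c), put $H=\log(1/\varphi(\lambda))\le C(1+\lambda/\kappa)$. Splitting at $\lambda\tau=2H$ gives
$$\mathbb E[(\lambda\tau)^ie^{-\lambda\tau}]\le(2H)^i\varphi(\lambda)+C_ie^{-H}.\qquad\square$$

### 3.2 One EM step

Define
$$w_t=p_t-1=\mathcal M\xi_t,\qquad u_t=b^{-1}\mathcal Mw_t,$$
so that $-\Delta u_t=A\xi_t$.

**Lemma 3.2 (One-step expansion).** If $\|w_t\|_\infty\le c$, then for every $\ell$,
$$\mu_\ell^{(t+1)}-\mu_\ell^{(t)}=-\nabla u_t(\mu_\ell^{(t)})+O\big(\kappa^{-1/2}\|w_t\|_\infty^2\big).$$

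*Proof.* Drop the index $t$. The normal component of $W(x)$ is $a_1+O(\|w\|_\infty)$. Since $1/p=1-w+w^2/p$, its tangential component is
$$\kappa^{-1}\nabla\mathcal M(1/p)=a_1\big(-\nabla u+b^{-1}\nabla\mathcal M(w^2/p)\big).$$
By Lemma 3.1, the two terms in parentheses are $O(\kappa^{-1/2}\|w\|_\infty)$ and $O(\kappa^{-1/2}\|w\|_\infty^2)$. Therefore
$$W(x)/\langle W(x),x\rangle=x-\nabla u(x)+O(\kappa^{-1/2}\|w\|_\infty^2).$$
Normalizing this vector changes it by $O(\kappa^{-1}\|w\|_\infty^2)$. $\square$

### 3.3 The linearized trajectory

Moving a uniform density along $-\nabla u_t$ changes it, to first order, by $\Delta u_t=-A\xi_t$. This suggests comparing $\xi_t$ with $B_t\xi_0$, where $B_t=(I-A)^t$. Adding the corresponding velocities gives the field
$$U_t=-\sum_{s<t}b^{-1}\nabla\mathcal M^2B_s\xi_0=-\sum_{j\ge1}\frac{1-(1-A_j)^t}{\lambda_j}\nabla\Pi_j\xi_0.\tag{3.1}$$
Define
$$V_t=\sum_{j\ge1}\frac{N_j}{\lambda_j}\big(1-(1-A_j)^t\big)^2.\tag{3.2}$$
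Independence gives $\mathbb E\|\Pi_j\xi_0\|_2^2=N_j/K$. For $t\ge1$ we thus have
$$\mathbb E\|U_t\|_2^2=V_t/K,\qquad \|U_t\|_2^2\le V_t,\qquad V_t\ge V_1\ge c\kappa^{(d-3)/2}.\tag{3.3}$$
The second bound uses (2.2). For the last one, keep the terms $j\le\max(1,\sqrt\kappa)$, for which $a_j\ge c$.

## 4. Fixed dimension and growing numbers of templates and iterations

For an integer $T\geq 1$, set
$$L=\log(KT),\qquad \varepsilon=\Gamma^{-1/2},\qquad \delta=\frac{\varepsilon}{\sqrt\kappa}=\frac{\kappa^{(d-3)/4}}{\sqrt K}.$$
Here $\varepsilon$ is the scale of the fluctuations of $p_0$, and $\delta$ is the scale of the first EM step.

**Theorem 4.1 (Long-time displacement law).** There are $q=q(d)$ and $K_0=K_0(d,\kappa_*)$ with the following property. Suppose that $K\ge K_0$ and
$$\vartheta:=\varepsilon L^q\le1.$$
Then, in the uniform experiment, with probability at least $1-K^{-10}$, for all $0\le t\le T$ and all $\ell$,
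$$\big|\mu_\ell^{(t)}-\mu_\ell^{(0)}-U_t(\mu_\ell^{(0)})\big|\le\vartheta\delta,\qquad d_S(\mu_\ell^{(t)},\mu_\ell^{(0)})\le L^q\delta,\tag{4.1}$$
and
$$\mathrm{KL}(\sigma\,\|\,p_t)\le\frac{\vartheta^2}{1+t}.\tag{4.2}$$
Moreover, for $1\le t\le T$,
$$\Big|\frac{K\mathcal E_t}{V_t}-1\Big|\le\vartheta.\tag{4.3}$$

In particular, $\vartheta\le\Gamma^{-1/6}$ whenever $\log(KT)\le\Gamma^{1/(3q)}$.

The proof shows that the nonlinear error produced at time $s$ decays like $1/s$ in a uniform sense. Its accumulated effect then costs only powers of $\log T$.

We write $X\lessapprox Y$, or $X=\widetilde O(Y)$, if $|X|\le L^{C}Y$ for $K\ge K_0$, with an exponent depending only on $d$. The exponent $q$ is chosen last, so that each of the finitely many quantities $\widetilde O(\varepsilon)$ below is at most $\vartheta/L$.

Let $J$ be the power of two with $\sqrt\kappa L^2\le J<2\sqrt\kappa L^2$, and let $\eta=(KT)^{-10}$. Then
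$$J\delta\lessapprox\varepsilon,\qquad J^m/K\lessapprox\varepsilon^2,\qquad T\eta\le\varepsilon\delta.$$
Since $\varepsilon\le1$ implies $\kappa\le K^2$, Lemma 3.1(b) gives
$$\sum_{j>J}j^{d+2}a_j\le C\kappa^{(d+3)/2}e^{-cL^2}\le\eta^{3}.\tag{4.4}$$

For a signed measure $\xi$ of mass zero, define two seminorms:
$$|\xi|_0=\sup\{|\xi(Q)|:Q\in\mathcal P_{4J},\ \|Q\|_1\le1\},$$
$$|\xi|_1=\sup\{|\xi(Y)|:Y\in\mathcal P_{2J},\ \|\nabla Y\|_1\le1\}.$$
With $w=\mathcal M\xi$ and $u=b^{-1}\mathcal Mw$, define also the time-weighted norm
$$\|\xi\|_{(t)}=(1+t)\big(\|\nabla u\|_\infty+J^{-1}\|\nabla\nabla u\|_\infty\big)+(1+t)^{1/2}\kappa^{-1/2}\|w\|_\infty.$$
Finally, for a scalar or vector polynomial $Q$, let
$$Q^\sharp(x)=\max_{d_S(x,y)\le1/J}\big(|Q(y)|+J^{-1}|\nabla Q(y)|\big).$$
The next two propositions are proved in the appendix, under the assumptions of the theorem.

**Proposition 4.2 (Random initialization).** With probability at least $1-K^{-10}$,
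$$|\xi_0|_0\lessapprox\varepsilon,\qquad |\xi_0|_1\lessapprox\delta,\qquad \nu_0(Q^\sharp)\le C\|Q\|_1\quad\text{for all }Q\in\mathcal P_{4J}.$$

**Proposition 4.3 (Uniform linear decay).** If $\xi$ has mass zero and $\|\Pi_j\xi\|_\infty\le2N_j$ for all $j$, then
$$\|B_t\xi\|_{(t)}\lessapprox|\xi|_1+\eta\qquad(0\le t\le T).$$

*Proof of Theorem 4.1.* Work on the event of Proposition 4.2. We prove by induction that
$$\|\xi_t-B_t\xi_0\|_{(t)}\le\delta\qquad(0\le t\le T).\tag{4.5}$$
This is trivial at $t=0$. Suppose it holds at all times $s<t$. The two propositions then give $\|\xi_s\|_{(s)}\lessapprox\delta$, that is,
$$\|\nabla u_s\|_\infty\lessapprox\frac\delta{1+s},\qquad \|\nabla\nabla u_s\|_\infty\lessapprox\frac\varepsilon{1+s},\qquad \|w_s\|_\infty\lessapprox\frac\varepsilon{\sqrt{1+s}}.\tag{4.6}$$

*Step 1: the templates remain evenly distributed.* By Lemma 3.2, for $s<t$,
$$\mu_\ell^{(s+1)}-\mu_\ell^{(s)}=-\nabla u_s(\mu_\ell^{(s)})+\widetilde O\Big(\frac{\varepsilon\delta}{1+s}\Big).\tag{4.7}$$
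Each template therefore travels a total distance $\widetilde O(\delta)$ up to time $t$. In particular, it stays in the geodesic ball of radius $1/J$ about its initial position. For $Q\in\mathcal P_{4J}$ and $s\le t$, it follows that
$$|\nu_s(Q)-\nu_0(Q)|\lessapprox J\delta\,\nu_0(Q^\sharp)\lessapprox\varepsilon\|Q\|_1.$$
Hence
$$|\xi_s|_0\lessapprox\varepsilon.\tag{4.8}$$

*Step 2: the error made in one iteration.* For $s<t$, put
$$r_s=\xi_{s+1}-(I-A)\xi_s=\nu_{s+1}-\nu_s-\Delta u_s.$$
This measure has mass zero. By (2.2) and Lemma 3.1(a), $\|\Pi_jr_s\|_\infty\le2N_j$.

Take $Y\in\mathcal P_{2J}$ with $\|\nabla Y\|_1\le1$, so that $\nu_0((\nabla Y)^\sharp)\le C$. If $y,y'$ lie within $1/J$ of $x$, integration along the geodesic from $y$ to $y'$ gives
$$|Y(y')-Y(y)-\langle\nabla Y(y),y'-y\rangle|\le CJ|y'-y|^2(\nabla Y)^\sharp(x).$$
Apply this to each template, use (4.7), and integrate $Y\Delta u_s$ by parts. The result is
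$$r_s(Y)=-\xi_s(\nabla Y\cdot\nabla u_s)+\widetilde O\Big(\frac{\varepsilon\delta}{1+s}\Big).$$

Let $\bar u_s$ be the part of $u_s$ of degree at most $J$. By (4.4), $\|\nabla(u_s-\bar u_s)\|_\infty\le\eta$. Since $\nu_s(|\nabla Y|)\le C$, replacing $u_s$ by $\bar u_s$ in the last display costs $O(\eta)$. The function $\nabla Y\cdot\nabla\bar u_s$ belongs to $\mathcal P_{4J}$, and its $L^1$ norm is $\widetilde O(\delta/(1+s))$. Thus (4.8) yields
$$|r_s|_1\lessapprox\frac{\varepsilon\delta}{1+s}.$$

*Step 3: closing the induction.* We have
$$\xi_t-B_t\xi_0=\sum_{s<t}B_{t-1-s}r_s.$$
Also, $\|\cdot\|_{(t)}\le\frac{1+t}{t-s}\|\cdot\|_{(t-1-s)}$. Proposition 4.3 now gives
$$\|\xi_t-B_t\xi_0\|_{(t)}\lessapprox\varepsilon\delta\sum_{s<t}\frac{1+t}{(t-s)(1+s)}=\varepsilon\delta\sum_{s<t}\Big(\frac1{t-s}+\frac1{1+s}\Big)\lessapprox\varepsilon\delta.\tag{4.9}$$
The implicit exponent depends on neither $t$ nor $q$. For $q$ large, this proves (4.5). Consequently, (4.6) and (4.9) hold up to time $T$.

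*Step 4: individual displacements.* By (4.6) and Step 1, evaluating $\nabla u_s$ at $\mu_\ell^{(0)}$ instead of $\mu_\ell^{(s)}$ costs $\widetilde O(\varepsilon\delta/(1+s))$. By (4.9), replacing $u_s$ by $b^{-1}\mathcal M^2B_s\xi_0$ has the same cost. Summing (4.7) over $s$ proves the first bound in (4.1). The second follows from Step 1.

Since $\int w_t\,d\sigma=0$ and $\|w_t\|_\infty\le1/2$,
$$\mathrm{KL}(\sigma\|p_t)=-\int\log(1+w_t)\,d\sigma\le\|w_t\|_2^2.$$
Together with (4.6), this proves (4.2).

*Step 5: the mean square.* The two propositions and (3.1) give $\|U_t\|_\infty\lessapprox\delta$. By (4.4), the terms $j>J$ in (3.1) contribute at most $\eta$. Applying the bound on $|\xi_0|_0$ to the squared length of the truncated field, we get
$$\frac1K\sum_\ell d_S^2(\mu_\ell^{(t)},\mu_\ell^{(0)})=\nu_0(|U_t|^2)+\widetilde O(\varepsilon\delta^2)=\|U_t\|_2^2+\widetilde O(\varepsilon\delta^2).$$
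Outside our event, use $d_S\le\pi$ and $\|U_t\|_2^2\le V_t$. Then (3.3) gives
$$|\mathcal E_t-V_t/K|\lessapprox\varepsilon\delta^2+K^{-10}(1+V_t).$$
Dividing by $V_t/K\ge c\delta^2$ proves (4.3). $\square$

## 5. Consequences and extensions

### 5.1 Explicit rates

For $d\ge4$, write $C_d=2/((d-3)(d-2)!)$.

**Corollary 5.1 (Exact asymptotics).** Let $K\to\infty$.

(a) Suppose that $\kappa$ is fixed, $T\to\infty$, and $\log T\le K^{1/(3q)}$. Then
$$K\mathcal E_T\sim\begin{cases}\pi^2/3,&d=2,\\ 2\log\log T,&d=3,\\ C_d\big(\frac{\log T}{2\log\log T}\big)^{d-3},&d\ge4.\end{cases}$$

(b) Suppose that $d\ge3$, $\kappa=K^\beta$ and $T=\lceil K^{\beta'}\rceil$, where $0<\beta<2/(d-1)$ and $\beta'>0$ are fixed. Then
$$K\mathcal E_T\sim\begin{cases}\min(\beta,\beta')\log K,&d=3,\\ C_d(\kappa\log T)^{(d-3)/2},&d\ge4.\end{cases}$$

*Proof.* In both cases $\vartheta\to0$, so it suffices to evaluate $V_T$. We have $N_j/\lambda_j\sim2j^{d-4}/(d-2)!$, and $N_j/\lambda_j=2/j^2$ when $d=2$. The weight $(1-(1-A_j)^T)^2$ lies between $(1-e^{-TA_j})^2$ and $\min(1,TA_j)^2$. Below, $a>0$ is an arbitrarily small constant.

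For (a), the power series of the Bessel function gives $\log A_j=-(2+o(1))j\log j$. Put $j_T=\log T/(2\log\log T)$. The weights tend to one uniformly for $j\le(1-a)j_T$. The terms with $j\ge(1+a)j_T$ have sum $o(1)$. Hence $V_T\sim\sum_{j\le j_T}N_j/\lambda_j$, which gives (a).

For (b), we use Amos's inequalities [13], valid for $x\ge0$:
$$\operatorname{arsinh}(x/\kappa)\le\log\frac{I_x(\kappa)}{I_{x+1}(\kappa)}\le\operatorname{arsinh}((x+1)/\kappa).$$
Summing them gives $A_j=(1+o(1))(\lambda_j/\kappa)e^{-j^2/\kappa}$, uniformly for $j\le J$. Higher degrees are negligible by (4.4).

If $d\ge4$, the weights tend to one for $\sqrt\kappa\le j\le(1-a)\sqrt{\kappa\log T}$. They are polynomially small for $j\ge(1+a)\sqrt{\kappa\log T}$. The degrees below $\sqrt\kappa$ contribute only $O(\kappa^{(d-3)/2})$.

If $d=3$, put $j_0=\max(1,\sqrt{\kappa/T})$. The degrees below $j_0$ contribute $O(1)$, and those between $\sqrt\kappa$ and $J$ contribute $O(\log\log K)$. The weights tend to one for $K^aj_0\le j\le\sqrt\kappa$. Thus $V_T\sim2\log(\sqrt\kappa/j_0)$. $\square$

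On $\mathbb S^2$, the expected quadratic cost of optimally transporting $\nu_0$ to $\sigma$ is asymptotic to $\log K/K$ [9]. By (b), the mean squared displacement of EM is the fraction $\min(\beta,\beta')$ of this cost.

### 5.2 Comparison with spherical $K$-means

**Proposition 5.2 (Amplification by soft assignments).** The mean squared displacement after one population step of spherical $K$-means has exact order $K^{-2/(d-1)}$. For $d\ge4$, there is $c=c(d)>0$ such that, if $K\to\infty$ with $\log(KT)\le\Gamma^c$, then EM satisfies
$$\max_{t\le T}\max_\ell d_S^2(\mu_\ell^{(t)},\mu_\ell^{(0)})=o\big(K^{-2/(d-1)}\big)$$
with probability at least $1-K^{-10}$.

*Proof.* The upper bound for $K$-means is [3, Proposition 4.1]. For the lower bound, take normal coordinates at one template and magnify them by $K^{1/m}$. Consider the event that the ball of radius $5\sqrt d$ contains exactly $2m$ other templates, one in a small fixed neighborhood of each of
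$$4e_1,\ -2e_1,\ \pm2e_2,\ \dots,\ \pm2e_m.$$
By the Poisson limit, this event has probability bounded away from zero. On it, the Voronoi cell is close to the box $[-1,2]\times[-1,1]^{m-1}$, whose centroid is $e_1/2$. For large $K$, the template therefore moves by at least $K^{-1/m}/4$.

The claim for EM follows from (4.1) and the identity $\delta^2=K^{-2/(d-1)}\Gamma^{-(d-3)/(d-1)}$. $\square$

By (4.2), the log-likelihood gain at iteration $T$ is at most $1/T$. A run stopped when the gain falls to any tolerance of at least $1/T$ therefore ends within the range of Theorem 4.1.

### 5.3 Weak signals and finite samples

In this subsection $\kappa$ is fixed, constants may depend on it, and the symbols $\varepsilon,L,J,\eta,\xi_t,w_t,u_t$ are redefined. For a signed measure $\zeta$, let
$$[\zeta]=\sup_{j\ge1}j^{-d}\|\Pi_j\zeta\|_2.$$
The following statement is deterministic.

**Theorem 5.3 (Persistence under signal and sampling noise).** There are $q,c>0$, depending on $d$ and $\kappa$, with the following property. Let $f=\mathcal M\nu^\star$ for a signed measure $\nu^\star$ of mass one, and run (2.1) with a probability measure $P$. Suppose that
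$$[\nu_0]+[\nu^\star]+\sqrt T\,[P-f]\le\varepsilon\le c,\qquad \varepsilon L^q\le1,\qquad L=\log(T/\varepsilon).$$
Then, for all $t\le T$,
$$\max_\ell d_S(\mu_\ell^{(t)},\mu_\ell^{(0)})\le\varepsilon L^q,\qquad \|p_t-f\|_2^2\le\frac{\varepsilon^2L^q}{1+t}.$$

*Proof.* Set $J=\lceil L^2\rceil$, $\eta=(\varepsilon/T)^{10}$, $\gamma=\varepsilon/\sqrt T$ and $\zeta=P-f$. As before, $\lessapprox$ hides powers of $L$, and $q$ is chosen last. Define
$$\xi_s=\nu_s-\nu^\star,\qquad w_s=p_s-f,\qquad u_s=b^{-1}\mathcal M(1-P/p_s)=b^{-1}\mathcal M\big((w_s-\zeta)/p_s\big).$$
The tangential component of $W_s$ is exactly $-a_1\nabla u_s$. We track the quantities
$$y_s=\|w_s\|_2,\qquad g_s=\|\nabla u_s\|_2,\qquad \Phi_s=\int\log(f/p_s)\,dP,$$
$$\rho_s=\sup\{\xi_s(Y):Y\in\mathcal P_J,\ \|\nabla Y\|_2\le1\}.$$

Let a bar denote truncation to degrees at most $J$. By Lemma 3.1(b), truncation changes $w_s$ and $u_s$ by at most $\eta$ in $C^{d+1}$, and changes $\xi_s(u_s)$ by at most $\eta$. The polynomial inequalities of Section 2.3 then give
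$$\|w_s\|_{C^{d+1}}\lessapprox y_s+\eta,\qquad \|\nabla u_s\|_\infty\le CJ^{m/2}g_s+\eta.\tag{5.1}$$

*Step 1: estimates at one time.* Suppose that $[\nu_s]$ is below a small constant. Then $p_s$ and $f$ are within $1/100$ of $1$ in $C^{d+1}$. Since $\zeta$ has mass zero, $|\zeta(F)|\le C\gamma\|F\|_{C^{d+1}}$ for smooth $F$.

Both $w_s/p_s$ and $\log(f/p_s)$ equal $w_s$ times a function of bounded $C^{d+1}$ norm. By (5.1), their $\zeta$-integrals are at most $y_s^2/100+\widetilde O(\gamma^2)$ in absolute value. Moreover,
$$b\,\xi_s(u_s)=\int\frac{w_s^2}{p_s}\,d\sigma-\zeta(w_s/p_s),\qquad \sqrt b\,g_s\le\|w_s/p_s\|_2+C\gamma,$$
where the second bound uses Lemma 3.1(a). Taylor expansion of $\mathrm{KL}(f\|p_s)$ and these identities show that, for some $1\le\Lambda\lessapprox1$,
$$\begin{gathered}\tfrac14y_s^2-\Lambda\gamma^2\le\Phi_s\le y_s^2+\Lambda\gamma^2,\\ b\,\xi_s(u_s)\ge0.9\,y_s^2-\Lambda\gamma^2,\qquad b\,g_s^2\le1.1\,y_s^2+\Lambda\gamma^2.\end{gathered}\tag{5.2}$$

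Put $\Lambda'=(2+3/b)\Lambda$ and $\rho=(\rho_0^2+\Lambda'\varepsilon^2)^{1/2}$, so that $\varepsilon\le\rho\lessapprox\varepsilon$. We prove by induction that
$$\rho_s\le2\rho,\qquad D_s:=\max_\ell d_S(\mu_\ell^{(s)},\mu_\ell^{(0)})\le J^d\rho.\tag{5.3}$$
This holds at $s=0$. Assume it for all $s\le t$, where $t<T$.

*Step 2: descent.* For $s\le t$, we have $[\nu_s]\le\varepsilon+CD_s\lessapprox\varepsilon$. Hence $\|\nabla u_s\|_\infty\lessapprox\varepsilon$, and the normal component of $W_s$ is $a_1+\widetilde O(\varepsilon)$. It follows that
$$\mu_\ell^{(s+1)}-\mu_\ell^{(s)}=-\nabla u_s(\mu_\ell^{(s)})+\widetilde O\big(\varepsilon|\nabla u_s(\mu_\ell^{(s)})|\big).\tag{5.4}$$
In particular, $D_{t+1}\lessapprox\varepsilon$, so (5.2) holds for all $s\le t+1$. For $Y,Y'\in\mathcal P_J$, the bound on $[\nu_s]$ also gives
$$|(\nu_s-\sigma)(\nabla Y\cdot\nabla Y')|\lessapprox\varepsilon\|\nabla Y\|_2\|\nabla Y'\|_2.\tag{5.5}$$

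Jensen's inequality with the posterior weights gives the usual EM ascent bound. Combining it with (5.4) and (5.5),
$$\Phi_s-\Phi_{s+1}\ge\frac\kappa{2K}\sum_\ell|W_s(\mu_\ell^{(s)})|\,|\mu_\ell^{(s+1)}-\mu_\ell^{(s)}|^2\ge cg_s^2-\eta.$$
Set $\Psi_s=\Phi_s+\Lambda\gamma^2+(T-s)\eta$. Since $\xi_s(u_s)\le\rho_sg_s+\eta$, we obtain from (5.2)
$$\Psi_s\ge y_s^2/4,\qquad \Psi_s-\Psi_{s+1}\ge cg_s^2,\qquad \Psi_s\le C(\rho g_s+\rho^2/T).$$
As long as $\Psi_s\ge2C\rho^2/T$, these imply $\Psi_{s+1}\le\Psi_s-c\Psi_s^2/\rho^2$. The sequence is nonincreasing and $\Psi_0\le C\rho^2$. Therefore
$$\Psi_s\le C\rho^2/(1+s)\qquad(s\le t+1).\tag{5.6}$$

By Cauchy–Schwarz, each dyadic block of times contributes at most $C\rho$ to $\sum_{s\le t}g_s$. Thus
$$\sum_{s\le t}g_s\le CL\rho.$$
By (5.1) and (5.4), $D_{t+1}\le CJ^{m/2}L\rho+CT\eta\le J^d\rho$.

*Step 3: control of $\rho_{t+1}$.* Let $Y\in\mathcal P_J$ with $\|\nabla Y\|_2\le1$. Taylor's formula, (5.1), (5.4) and (5.5) give
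$$\xi_{s+1}(Y)=\xi_s(Y)-\int\nabla Y\cdot\nabla\bar u_s\,d\sigma+\widetilde O(\varepsilon g_s+\eta).$$
As a functional of $Y$, the first two terms have squared norm
$$\rho_s^2-2\xi_s(\bar u_s)+\|\nabla\bar u_s\|_2^2\le\rho_s^2+\Lambda'\gamma^2,$$
by (5.2). Hence $\rho_{s+1}\le(\rho_s^2+\Lambda'\gamma^2)^{1/2}+\widetilde O(\varepsilon g_s+\eta)$. Iterating,
$$\rho_{t+1}\le\rho+\widetilde O(\varepsilon\rho+T\eta)\le2\rho.$$
This closes the induction. The conclusions follow from (5.3) and (5.6). $\square$

If $\zeta$ is the difference between an empirical measure of $n$ i.i.d. points and their law, then $\mathbb E[\zeta]^2\le\sum_jj^{-2d}N_j/n\le C/n$. For uniform random templates and $n\le\infty$ observations from $f$, the left side of the first hypothesis is therefore
$$[\nu^\star]+O_{\mathbb P}\big(K^{-1/2}+\sqrt{T/n}\big).$$
Two choices of $f$ are of particular interest.

**An arbitrary weak signal.** Let $f$ be any vMF mixture whose concentrations are at most $\kappa_0\le\kappa/2$. The Bessel series gives $a_j(\kappa')/a_j(\kappa)\le C(\kappa'/\kappa)^j$ for $\kappa'\le\kappa$. Thus $\nu^\star=\mathcal M^{-1}f$ is smooth and $[\nu^\star]\le C\kappa_0$. The signal contributes only $\kappa_0$, times logarithmic factors, to the displacement bound for the whole run. This is a long-time EM counterpart of the one-step bound in [3, Proposition 5.1].

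**A correctly specified mixture.** Let $f$ have $K$ equally weighted components of concentration $\kappa$, with uniform random directions drawn independently of each other and of the initialization. Then $[\nu^\star]=O_{\mathbb P}(K^{-1/2})$. Take $n=\infty$ and $d\ge4$. For some $c>0$, every template moves by $o_{\mathbb P}(K^{-1/(d-1)})$ during the first $\exp(K^c)$ iterations. This is negligible compared with the typical distance to the nearest true direction.

### 5.4 Limitations and future work

Our results do not identify the limit $T=\infty$ at fixed $K$. A stretched-exponential restriction is in fact necessary for (4.2).

To see this, fix $\kappa$ and any $K$ templates, with empirical measure $\nu$ and fitted density $p$. Some $Y\in\mathcal P_R$ with $R\le CK^{1/m}$ and $\|Y\|_2=1$ vanishes at all the templates. Therefore
$$1=(\sigma-\nu)(Y^2)\le C\sqrt K\,a_{2R}^{-1}\|p-1\|_2.$$
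Since $p$ is bounded, $\mathrm{KL}(\sigma\|p)\ge c\|p-1\|_2^2\ge\exp(-CK^{1/m}\log K)$. The bound $1/(1+t)$ must fail beyond the reciprocal of this quantity.

It remains open whether the displacement law holds up to $\log T=K^{1/m-o(1)}$. The long-time behavior for bounded overlap $\Gamma$, including hard assignments, is also not covered here.

## References

[1] F. J. Sigworth, "A maximum-likelihood approach to single-particle image refinement," *J. Struct. Biol.* 122, 1998.

[2] A. Balanov, T. Bendory and W. Huleihel, "Confirmation bias in Gaussian mixture models," arXiv:2408.09718.

[3] A. Balanov and T. Bendory, "A geometric analysis of initialization bias in spherical $K$-means in the weak signal regime," arXiv:2609.02205.

[4] L. Chizat, E. Oyallon and F. Bach, "On lazy training in differentiable programming," *NeurIPS*, 2019.

[5] M. Glasgow, D. Wu and J. Bruna, "Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time," arXiv:2504.13110.

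[6] L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real, "Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies," arXiv:2603.01977.

[7] M. Zhou, W. Xu, M. Fazel and S. S. Du, "Global convergence of gradient EM for over-parameterized Gaussian mixtures," arXiv:2506.06584.

[8] S. Caracciolo, C. Lucibello, G. Parisi and G. Sicuro, "Scaling hypothesis for the Euclidean bipartite matching problem," *Phys. Rev. E* 90, 2014.

[9] L. Ambrosio, F. Stra and D. Trevisan, "A PDE approach to a 2-dimensional matching problem," *Probab. Theory Related Fields* 173, 2019.

[10] A. Banerjee, I. S. Dhillon, J. Ghosh and S. Sra, "Clustering on the unit hypersphere using von Mises–Fisher distributions," *J. Mach. Learn. Res.* 6, 2005.

[11] F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer, 2013.

[12] P. Hartman and G. S. Watson, "'Normal' distribution functions on spheres and the modified Bessel functions," *Ann. Probab.* 2, 1974.

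[13] D. E. Amos, "Computation of modified Bessel functions and their ratios," *Math. Comp.* 28, 1974.

## Appendix A. Estimates for localized spherical kernels

### A.1 Notation and definitions

We use the notation of Section 4. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\psi(x)=\chi(x)-\chi(2x)$. For integers $j\ge1$ and any power of two $R'$,
$$\sum_{R=1,2,4,\dots,R'}\psi(j/R)=\chi(j/R').\tag{A.1}$$
Write $\lambda(x)=x(x+d-2)$, and let $Z_j$ be the kernel of $\Pi_j$.

We use the following standard localization estimate [11, Section 2.6]. There is $r=r(d)$ with this property. If $h$ is smooth, supported in $[0,2]$ and constant on $[0,1/2]$, then for every integer $R\ge1$ the kernel $H_R=\sum_jh(j/R)Z_j$ satisfies
$$|\nabla_y^iH_R(x,y)|\le C\|h\|_{C^r}\frac{R^{m+i}}{(1+R\,d_S(x,y))^{m+1}},\qquad i=0,1.\tag{A.2}$$
In particular, $\|\nabla^iH_R(x,\cdot)\|_1\le C\|h\|_{C^r}R^i$.

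### A.2 Proof of Proposition 4.2

Let $R\le4J$, so that $R^mL\le K$. Suppose that $\|F\|_\infty\le CR^m$ and $\|F\|_1\le C$. Bernstein's concentration inequality gives
$$|\xi_0(F)|\le C'\sqrt{R^mL/K}\tag{A.3}$$
with probability at least $1-2K^{-12}$. We apply this to two families of functions.

1. The functions $F=H_R(z,\cdot)$, where $R\le4J$ is a power of two and $z$ runs over a $c/R$-net. We use both profiles $h(x)=\psi(x)$ and $h(x)=R^2\psi(x)/\lambda(Rx)$. Their $C^r$ norms are bounded uniformly in $R$.
2. The functions $F=\omega(\cdot,z)$, where $\omega(x,z)=J^m(1+Jd_S(x,z))^{-m-1}$ and $z$ runs over a $1/J$-net.

There are $O(J^m)\le K$ functions in total. Hence all the bounds (A.3) hold with probability at least $1-K^{-10}$.

Let $S_R=\sum_j\psi(j/R)\Pi_j$. By Bernstein's polynomial inequality, the supremum of a polynomial of degree $2R$ is at most twice its maximum on a $c/R$-net, for small $c$. The first family therefore gives
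$$\|S_R\xi_0\|_\infty+R\,\|\nabla(-\Delta)^{-1}S_R\xi_0\|_\infty\le C\sqrt{R^mL/K}.$$
Using (A.1) and integration by parts, and summing over powers of two,
$$|\xi_0|_0\le C\sum_{R\le4J}\sqrt{R^mL/K}\lessapprox\varepsilon,\qquad |\xi_0|_1\le C\sum_{R\le2J}R^{-1}\sqrt{R^mL/K}\lessapprox\delta.$$
When $d=2$, the last step uses $\kappa\le\kappa_*$.

The second family gives $\sup_z\nu_0(\omega(\cdot,z))\le C$, because $\omega$ changes by a bounded factor when $z$ moves by $1/J$. The kernel with $h=\chi$ and $R=4J$ reproduces $\mathcal P_{4J}$. By (A.2), every $Q\in\mathcal P_{4J}$ therefore satisfies
$$Q^\sharp(x)\le C\int\omega(x,z)|Q(z)|\,d\sigma(z).$$
Integrating against $\nu_0$ completes the proof. $\square$

### A.3 Proof of Proposition 4.3

Extend the relaxation rates to real arguments by $A(x)=\lambda(x)\varphi(\lambda(x))^2/b$. On $[1/2,2J]$ we have $\lambda(x)/\kappa\le CL^4$. Lemma 3.1(c) therefore gives
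$$|(x\partial_x)^i\log A(x)|\lessapprox1\qquad(1\le i\le r).\tag{A.4}$$

Put $e_t(y)=(1-y)^t\chi(y^2)$. By Lemma 3.1(a), $e_t(A_j)=(1-A_j)^t$. Since $|1-y|\le e^{-y/3}$ on $[0,\sqrt2]$, differentiation gives, for $\theta\in\{1/2,1\}$,
$$\big|(y\partial_y)^i\big(y^\theta e_t(y)\big)\big|\le C_i(1+t)^{-\theta}\qquad(y>0,\ i\ge0).\tag{A.5}$$

Define
$$M_\theta(x)=\lambda(x)^{-\theta}A(x)^\theta e_t(A(x)).$$
On measures of mass zero, $M_1(j)$ is the multiplier of $b^{-1}\mathcal M^2B_t$, and $M_{1/2}(j)$ is the multiplier of $b^{-1/2}\mathcal MB_t$. For a power of two $R\le J$, the chain rule, (A.4) and (A.5) show that
$$h(x)=R^{2\theta}(1+t)^\theta\psi(x)M_\theta(Rx)$$
satisfies $\|h\|_{C^r}\lessapprox1$.

The corresponding kernel $H_R(x,\cdot)$ lies in $\mathcal P_{2J}$. By (A.2), its gradient has $L^1$ norm $\widetilde O(R)$. The definition of $|\xi|_1$ gives
$$\Big\|\sum_j\psi(j/R)M_\theta(j)\Pi_j\xi\Big\|_\infty\lessapprox R^{1-2\theta}(1+t)^{-\theta}|\xi|_1.$$
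For $\theta=1/2$, this bounds the contribution of the block to the last term of $\|B_t\xi\|_{(t)}$, since $b\asymp\kappa$. For $\theta=1$, one and two applications of Bernstein's polynomial inequality bound its contributions to the two gradient terms, since $R\le J$.

There are $O(L)$ blocks. By (A.1), what remains involves only degrees $j>J$. By (4.4) and $\|\Pi_j\xi\|_\infty\le2N_j$, this remainder contributes at most $C(1+T)\eta^3\le\eta$. Hence $\|B_t\xi\|_{(t)}\lessapprox|\xi|_1+\eta$. $\square$
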